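\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\full}{\mathrm{full}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\op}{\mathrm{op}}

\title{Sharp Scaling Laws for the Asymmetry of Low-Rank Adapters\\ in Deep Nonlinear Networks}
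\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank adaptation (LoRA) adds a product $BA$ to a weight matrix. In experiments, freezing a random $A$ and tuning $B$ works better than the reverse. \citet{zhu} explained this for one linear layer with many outputs, but in a deep linear network with one output the ordering is reversed. We prove the asymmetry for deep nonlinear networks and show that it changes the exponent of the learning curve. Take an infinitely wide ReLU network with Gaussian weights and any depth, inputs on a manifold of dimension $k\ge3$, and any fixed rank $r\ge7$. In the linearized regime, for every nonzero smooth target, the expected loss of gradient flow is $\Theta(t^{-3/(k+1)})$ when $B$ is tuned and $\Theta(t^{-1/(k+3)})$ when $A$ is tuned. Up to the first of these rates, tuning $B$ matches full fine-tuning within a constant factor on every bounded target. Gradient descent on $A$ needs at least the cube of the sample size that suffices for $B$, up to logarithms. A polynomial gap in the optimal regularized loss persists without linearization, and a qualitative gap holds for GELU networks. The cause is that backpropagated signals are rougher than forward features, by exactly one derivative in the case of ReLU.
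\end{abstract}

\section{Introduction}

Large networks are commonly adapted to a new task by training a small correction to their weights. In LoRA \citep{hu}, the correction to a matrix $W$ is a rank-$r$ product $BA$. The two factors look interchangeable, and for square $W$ they have equally many entries. They behave very differently, however. Little is lost when $A$ is frozen at a random value \citep{lorafa}, and considerably more is lost when $B$ is.

\citet{zhu} documented this effect in language and vision models and made two general claims: that the advantage of tuning $B$ is inherent, and that a random $A$ costs almost nothing. Their theorem concerns least-squares regression with a single linear layer, where a frozen $B$ discards most of a high-dimensional output. For multilayer models they give a heuristic argument. The linear mechanism cannot be the whole explanation. Several of their benchmarks have only one to three outputs, and in a deep linear network with one output it is $B$ that can be frozen for free (\S\ref{sec:prelim}).

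We show that the nonlinearity itself creates the asymmetry. A frozen random factor multiplies whatever the other factor learns by a random function of the input. If $A$ is frozen, this function is built from forward features. If $B$ is frozen, it is built from backpropagated signals, which contain the derivative of the activation and are therefore rougher. The trained factor has to undo this random function, and the cost of doing so sets the learning curve. For wide networks with Gaussian base weights we obtain the following.

\begin{itemize}[leftmargin=*,noitemsep]
\item We determine the scaling laws of both choices in linearized ReLU networks, for any set of adapted hidden layers. We also determine, for each bounded target, when a random $A$ of constant rank is as good as full fine-tuning (Theorem~\ref{thm:main}).
\item We prove a polynomial gap for the network itself, with one adapted layer and no linearization. It concerns global minima, so no optimizer avoids it (Theorem~\ref{thm:net}). For GELU we prove a gap in what can be represented at all (Theorem~\ref{thm:gelu}).
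\item We prove that the two choices have polynomially different sample complexities (Theorem~\ref{thm:samples}), although generalization bounds based on parameter counts are identical for them.
\end{itemize}

\begin{table}[h]
\centering
\caption{Squared error for a nonzero smooth target in wide ReLU networks, at any fixed rank $r\ge7$. Tildes hide logarithms. The last two rows include the penalty term.}
\begin{tabular}{lcc}
\toprule
 & Tune $B$, freeze $A$ & Tune $A$, freeze $B$\\
\midrule
Linearized, training time $t$ & $\Theta(t^{-3/(k+1)})$ & $\Theta(t^{-1/(k+3)})$\\
Linearized, $N$ samples & $\tilde\Theta(N^{-3/k})$ & $\tilde\Omega(N^{-1/k})$\\
Linearized, weight decay $\lambda$ & $\Theta(\lambda^{3/(k+1)})$ & $\Theta(\lambda^{1/(k+3)})$\\
Not linearized, weight decay $\lambda$ & $O(\lambda^{3/(k+1)})$ & $\Omega(\lambda^{3/(k+3)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

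The closest work is that of \citet{zhu}, whose question we take up. \citet{slimane} confirm the effect in language models at ranks 1 to 8. They find that it narrows at higher rank and, on one benchmark, closes with longer training. \citet{hayou} and \citet{chenvillar} study how stable learning rates scale with width and rank under the two initializations of LoRA. We instead study long training on a distribution of inputs, in a normalization where both choices have the same expected tangent kernel.

The generalization upper bounds of \citet{zhu} and \citet{kratsios} apply in the same way to either frozen factor, and \citet{arunan} studies the sample complexity of the whole class of rank-$r$ updates. \citet{zeng} study expressive power when both factors are free. \citet{malladi} use the Johnson--Lindenstrauss lemma to show that LoRA approximately preserves the tangent kernel on a finite sample, at a rank that grows with the required accuracy. To our knowledge, no earlier work separates the convergence rates of the two choices in a nonlinear network.

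We build on the tangent kernel limit \citep{jacot,arora,yang}. \citet{littwin} showed that a finite bottleneck in a wide network gives a random kernel with Gaussian process multipliers, and our limiting model has this form. The identification of deep ReLU kernels with Sobolev kernels is due to \citet{bietti} and \citet{chenxu}; Lemma~\ref{lem:order} is a version of their results. Measuring kernel approximation by interpolation functionals follows \citet{smale}, and our analysis of ridge regression is of the standard type \citep{caponnetto}. The new ingredients are the matching upper and lower bounds for approximation through a random multiplier, and their extensions to the nonlinear and analytic settings.

\section{Preliminaries \& Background}\label{sec:prelim}

\textbf{Notation.} Inputs lie on a compact smooth submanifold $\cX$ of the unit sphere in $\R^d$, without boundary and of dimension $k\ge3$. Their law $\mu$ has a density bounded above and away from zero. We write $\|\cdot\|$ for the $L^2(\mu)$ norm, $|\cdot|$ for Euclidean and Frobenius norms, $H^s$ for the Sobolev space on $\cX$, and $\cH_Q$ for the reproducing kernel Hilbert space of a kernel $Q$. Constants in $\lesssim$ and $\asymp$ may depend on $\cX$, $\mu$, the depth, the rank and, unless stated otherwise, the target.

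The base network has width $m$ and $L\ge2$ hidden layers:
\[
\phi_0(x)=\frac{(x,1)}{\sqrt2},\qquad z_l=W_l\phi_{l-1},\qquad \phi_l=\frac{\sigma(z_l)}{\sqrt m}\quad(1\le l\le L),\qquad F_0=v^\top\phi_L .
\]
All entries of $W_l$ and $v$ are independent standard Gaussians. Except in \S\ref{sec:gelu}, $\sigma(z)=\sqrt2\max(z,0)$. The backward signal is $\delta_l=\partial F_0/\partial z_l\in\R^m$. For fixed $x,x'$, as $m\to\infty$, we have in probability \citep{arora,yang}
\begin{equation}\label{eq:kernels}
\ip{\phi_l(x)}{\phi_l(x')}\to\Sigma_l=\kappa(\Sigma_{l-1}),\qquad
\ip{\delta_l(x)}{\delta_l(x')}\to\Gamma_l=\prod_{j=l}^L\kappa'(\Sigma_{j-1}).
\end{equation}
Here $\Sigma_0=(1+x\cdot x')/2$, and $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ is the kernel of \citet{cho}. All these kernels equal $1$ on the diagonal.

\textbf{Adapters.} Fix a nonempty set $\cI\subseteq\{2,\dots,L\}$ and replace $W_l$ by $W_l+B_lA_l/\sqrt r$ for $l\in\cI$, where $B_l,A_l^\top\in\R^{m\times r}$. One factor is frozen with independent standard Gaussian entries, and the other is trained from zero. The task is to fit $F_0+\varepsilon f$ in squared loss. We call $f$ the \emph{target}; it is deterministic, bounded and nonzero in $L^2(\mu)$. To first order, the adapters change the output by
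\begin{equation}\label{eq:lin}
r^{-1/2}\sum_{l\in\cI}\ip{B_l^\top\delta_l(x)}{A_l\phi_{l-1}(x)}.
\end{equation}
In this linearized model $\varepsilon$ only rescales the problem, so we set it to $1$. In each inner product, one argument is a Gaussian process and the other is trained.

\begin{definition}[Fine-tuning at infinite width]\label{def:model}
Let $(P_l,Q_l)=(\Sigma_{l-1},\Gamma_l)$ for the method $\cA_B$ that tunes $B$, and $(P_l,Q_l)=(\Gamma_l,\Sigma_{l-1})$ for the method $\cA_A$ that tunes $A$. Let $\xi_l:\cX\to\R^r$ be independent centered Gaussian processes whose coordinates are independent with covariance $P_l$. The trainable parameter is $u\in\cH=\bigoplus_{l\in\cI}\cH_{Q_l}^r$. The prediction and the tangent kernel are
\[
g_u(x)=r^{-1/2}\sum_{l\in\cI}\ip{\xi_l(x)}{u_l(x)},\qquad
T(x,x')=\frac1r\sum_{l\in\cI}Q_l(x,x')\ip{\xi_l(x)}{\xi_l(x')}.
\]
Viewing $T$ as an operator on $L^2(\mu)$, the loss of gradient flow at time $t$ and the optimal loss with weight decay $\lambda$ are
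\[
\cL(t)=\|e^{-tT}f\|^2,\qquad
\cJ(\lambda)=\min_u\big\{\|f-g_u\|^2+\lambda\|u\|_\cH^2\big\}=\ip{f}{\lambda(T+\lambda)^{-1}f}.
\]
A subscript $A$ or $B$ names the \emph{trained} factor. The subscript ``full'' refers to unrestricted updates of the same matrices, with $T_\full=\sum_{l\in\cI}\Sigma_{l-1}\Gamma_l$.
\end{definition}

The corresponding losses of the width-$m$ model \eqref{eq:lin} converge to $\cL$ and $\cJ$ in law and in mean (Appendix~\ref{app:limit}). The setup favors neither method. They have the same parameter count, and $\E T_A=\E T_B=T_\full$.

\textbf{Regularity of targets.} For $0<\gamma<2$, call a bounded function $f$ \emph{$\gamma$-regular} if, in charts and after smooth cutoffs, $f(\cdot+e)+f(\cdot-e)-2f$ has $L^2$ norm $O(|e|^\gamma)$. This is the Besov class $B^\gamma_{2,\infty}$. Bounded functions of bounded variation, such as class labels with a smooth decision boundary, are $\frac12$-regular. Smooth functions and finite ReLU networks are $\frac32$-regular, since their gradients are bounded and of bounded variation. We also write
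\[
K_s(f;h)=\inf_{g\in H^s}\big\{\|f-g\|^2+h^{2s}\|g\|_{H^s}^2\big\}.
\]

\textbf{Motivating example.} Let $\sigma$ be the identity, let $\cX$ be the whole sphere, and adapt one layer. Then $\delta_l$ does not depend on $x$, so a frozen $B$ gives a nonzero constant $B^\top\delta_l$. Tuning $A$ then fits every affine target at rank one. Tuning $B$ reaches only the span of $r$ random affine functions, and for $r\le d$ it misses a given target almost surely. In this architecture, therefore, any advantage of tuning $B$ must come from the nonlinearity.

\section{Theoretical Analysis}

\subsection{$A$, $B$ asymmetry in fitting a target}

\subsubsection{Linearized ReLU networks}

We state three lemmas and then the main theorem. Proofs are in Appendices~\ref{app:kernels}--\ref{app:main}. Say that a kernel $Q$ has \emph{order} $\nu$ if $\cH_Q=H^{\nu+k/2}$ with equivalent norms.

\begin{lemma}[Backpropagation loses one derivative]\label{lem:order}
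For $1\le l\le L$, the kernel $\Sigma_l$ has order $\frac32$, while $\Gamma_l$ and $\Sigma_{l-1}\Gamma_l$ have order $\frac12$.
\end{lemma}

From now on $\nu$ is the order of $P_l$, and $s$ is defined by $\cH_{Q_l}=H^s$. Thus
\begin{equation}\label{eq:nus}
(\nu,s)=\Big(\frac32,\frac{k+1}2\Big)\ \text{ for }\cA_B,\qquad
(\nu,s)=\Big(\frac12,\frac{k+3}2\Big)\ \text{ for }\cA_A .
\end{equation}
In both cases $\nu<s$.

\begin{lemma}[The frozen factor can be undone]\label{lem:upper}
If $r\ge7$ and $0<h\le1$, then $\E\cJ(h^{2s})\lesssim K_s(f;h)+\|f\|_\infty^2h^{2\nu}$, with a constant independent of $f$.
\end{lemma}

\begin{lemma}[Undoing it requires a large class]\label{lem:lower}
For every $r\ge1$, target $f$ and $\eta>0$, there are $c,h_0>0$ with the following property. Let $h\le h_0$, and let $\cU$ be a deterministic set of functions $u$ covered by at most $\exp(ch^{-k})$ balls of radius $ch^\nu$ in $L^2(\mu)$. With probability at least $1-\eta$, every $u\in\cU$ has $\|f-g_u\|\ge ch^\nu$.
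\end{lemma}

\begin{theorem}[Scaling laws for tuning $A$ and tuning $B$]\label{thm:main}
Let $r\ge7$, and let the depth, the set $\cI$ and the target $f$ be arbitrary. The following hold for $0<\lambda\le1$ and $t\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Tuning $B$ equals full fine-tuning plus a universal term:
\[
\E\cJ_B(\lambda)\asymp\cJ_\full(\lambda)+\lambda^{3/(k+1)} .
\]
If $\cL_\full(t)\asymp t^{-\theta}$ with $0<\theta\le\frac3{k+1}$, then $\E\cL_B(t)\asymp t^{-\theta}$. If $f$ is $\frac32$-regular, then $\E\cJ_B(\lambda)\asymp\lambda^{3/(k+1)}$ and $\E\cL_B(t)\asymp t^{-3/(k+1)}$.
\item Tuning $A$ always satisfies
\[
\E\cJ_A(\lambda)\gtrsim\lambda^{1/(k+3)} .
\]
If $f$ is $\frac12$-regular, then $\E\cJ_A(\lambda)\asymp\lambda^{1/(k+3)}$ and $\E\cL_A(t)\asymp t^{-1/(k+3)}$.
\end{enumerate}
The lower bounds on $\E\cJ_A$ and $\E\cJ_B$ hold for every $r\ge1$.
\end{theorem}

Part (a) gives the range in which a random $A$ is harmless. It costs a constant factor whenever full fine-tuning has exponent at most $3/(k+1)$, and it caps the exponent otherwise. The exponents do not depend on rank or depth. For example, on a smooth target, a single rank-$8$ adapter that tunes $B$ eventually beats adapters of any fixed rank that tune $A$ in all of the layers $2,\dots,L$.

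\textbf{Intuition on the exponents.} Even for a constant target, $u$ must compensate for the fluctuations of $\xi$. By time $t$ it resolves features of size $h=t^{-1/(2s)}$, and the unresolved fluctuations have variance $h^{2\nu}$. The loss is therefore $t^{-\nu/s}$. Freezing $B$ hurts twice: the function to be compensated is rougher, and the space used to compensate for it is smoother.

\subsubsection{ReLU networks without linearization}

When $B$ is frozen, changing the output by order one changes each preactivation of the adapted layer by order one. Linearization is then not justified by large width alone, so we also analyze the network itself. Adapt one layer, let $F$ be the output of the adapted width-$m$ network, and define
\[
\cJ_B^\net=\min_B\big\{\|F-F_0-\varepsilon f\|^2+\lambda|B|^2\big\},\qquad
\cJ_A^\net=\min_A\big\{\|F-F_0-\varepsilon f\|^2+\lambda|A|^2\big\}.
\]
Both penalties equal $(1+o(1))\lambda|BA|^2/m$, so they charge the update in the same way.

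\begin{theorem}[Asymmetry of the global optimum]\label{thm:net}
Let $\cI=\{l\}$, let $r\ge7$, and let $f$ be $\frac32$-regular. For every $\eta>0$ there are $c,C,\lambda_0>0$ such that, for all $0<\varepsilon\le1$, $0<\lambda\le\lambda_0$ and $m\ge m_0(\varepsilon,\lambda,\eta)$, with probability at least $1-\eta$,
\[
\cJ_B^\net\le C\varepsilon^2\lambda^{3/(k+1)},\qquad
\cJ_A^\net\ge c\min\big\{\varepsilon^2\lambda^{1/(k+3)},\ \lambda^{3/(k+3)}\big\}.
\]
The second bound holds for every target and every $r\ge1$.
\end{theorem}

For small updates, $\varepsilon\le\lambda^{1/(k+3)}$, this is the full gap of Theorem~\ref{thm:main}. For every $\varepsilon\le1$, the ratio $\cJ_A^\net/\cJ_B^\net$ is at least a constant times $\lambda^{-6/((k+1)(k+3))}$.

\subsubsection{Smooth activations}\label{sec:gelu}

The asymmetry does not require a kink. Let $\sigma(z)=z\Phi(z)$ be GELU, where $\Phi$ is the standard normal distribution function. Definition~\ref{def:model} applies with the GELU kernels, given in Appendix~\ref{app:gelu}. Both kernels are now analytic, but the backward kernel has the smaller radius of convergence.

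\begin{theorem}[Asymmetry for GELU]\label{thm:gelu}
Let $\cX$ be the whole sphere and $\cI=\{l\}$. Almost surely:
\begin{enumerate}[label=(\alph*),noitemsep]
\item for $\cA_B$ with $r>2d$, every polynomial equals $g_u$ for some $u\in\cH$;
\item for $\cA_A$ with any $r$, no nonzero polynomial function on $\cX$ equals $g_u$ for any $u\in\cH$.
\end{enumerate}
Hence for $r>2d$ and every polynomial target, $\int_0^\infty\cL_B\,dt<\infty$, $\int_0^\infty\cL_A\,dt=\infty$, and $\cJ_A(\lambda)/\cJ_B(\lambda)\to\infty$ as $\lambda\to0$.
\end{theorem}

\subsection{$A$, $B$ asymmetry in generalization}

We return to Definition~\ref{def:model} with ReLU. The learner sees $N$ independent inputs $x_i\sim\mu$ with labels $f(x_i)$. Call it a \emph{span learner} if each coordinate of its output $\hat u_l$ lies in the span of $Q_l(x_1,\cdot),\dots,Q_l(x_N,\cdot)$, and $\|\hat u\|_\cH\le N^q$ for some fixed $q$. Gradient descent and SGD started at zero stay in this span, whatever their step sizes, momentum and weight decay. We write $X_N=O_P(a_N)$ if $X_N/a_N$ is bounded in probability, and $X_N=\Omega_P(a_N)$ if $a_N/X_N$ is.

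\begin{theorem}[A cubic gap in sample size]\label{thm:samples}
\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item Let $r\ge7$ and let $f$ be $\frac32$-regular. For $\cA_B$, the minimizer $\hat u$ of $\frac1N\sum_i(g_u(x_i)-f(x_i))^2+\lambda\|u\|_\cH^2$ with $\lambda=(\log^2N/N)^{(k+1)/k}$ satisfies $\|f-g_{\hat u}\|^2=O_P\big((\log^2N/N)^{3/k}\big)$.
\item For every rank and target, every span learner has $\|f-g_{\hat u}\|^2=\Omega_P\big((N\log N)^{-1/k}\big)$ under $\cA_A$, and $\|f-g_{\hat u}\|^2=\Omega_P\big((N\log N)^{-3/k}\big)$ under $\cA_B$.
\end{enumerate}
\end{theorem}

So a span learner that tunes $A$ needs $\tilde\Omega(N^3)$ examples to reach the test error that tuning $B$ reaches with $N$. The information-theoretic bounds of \citet[Lemma 4.5]{zhu} coincide for the two methods here, because the adapted matrices are square.

\subsection{Discussion of the analysis}

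\textbf{Training the readout.} We have kept $v$ frozen. If it is trained, each tangent kernel gains the term $\Sigma_L$, and the readout alone fits smooth targets. The gap persists for a target as rough as a typical wide network.

\begin{proposition}\label{prop:head}
Add $\Sigma_L$ to $T_A$ and $T_B$, let $r\ge7$, and let $f$ be an independent centered Gaussian process with covariance $\Sigma_L$. Then $\E\cJ_B(\lambda)\lesssim\lambda^{3/(k+1)}$ and $\E\cJ_A(\lambda)\asymp\lambda^{3/(k+3)}$ for $0<\lambda\le1$. The readout alone already achieves the latter rate.
\end{proposition}

\textbf{Scope.} Our networks are fully connected and have one output. The linearized results use the base weights only through the kernels \eqref{eq:kernels}, but we do not treat pretraining that changes those kernels, or attention. Width tends to infinity first, and the constants depend on $k$ and $r$. The laws are therefore most informative at low rank and moderate intrinsic dimension. We do not prove upper bounds for $\cA_A$ that match Theorems~\ref{thm:net} and~\ref{thm:samples}. The sample lower bound does not cover optimizers that leave the span, such as Adam. We report no experiments.

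\section{Conclusion}

In wide deep ReLU networks, the choice of which LoRA factor to freeze determines the exponent of the learning curve. A random $A$ of constant rank retains the rate of full fine-tuning up to an explicit limit, and a random $B$ imposes a much slower rate on every target. Both facts follow from the different smoothness of the forward and backward passes. Whether this difference also accounts for the size of the gap in pretrained transformers is open. It can be tested by measuring the two kernels in \eqref{eq:kernels}.

\begin{thebibliography}{99}\small
\bibitem[Arora et al.(2019)]{arora} S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
\bibitem[Arunan(2026)]{arunan} Arunan J. Tight sample complexity for low-rank adaptation: matching bounds and rank selection. arXiv:2607.27680.
\bibitem[Aza\"is and Wschebor(2009)]{azais} J.-M. Aza\"is, M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
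\bibitem[Bietti and Bach(2021)]{bietti} A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
\bibitem[Birman and Solomyak(1967)]{birman} M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 1967.
\bibitem[Caponnetto and De Vito(2007)]{caponnetto} A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 2007.
\bibitem[Chen and Xu(2021)]{chenxu} L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
\bibitem[Chen et al.(2026)]{chenvillar} N. Chen, S. Villar, S. Hayou. Learning rate scaling across LoRA ranks and transfer to full finetuning. arXiv:2602.06204.
\bibitem[Cho and Saul(2009)]{cho} Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
\bibitem[Hayou et al.(2024)]{hayou} S. Hayou, N. Ghosh, B. Yu. The impact of initialization on LoRA finetuning dynamics. arXiv:2406.08447.
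\bibitem[Hu et al.(2021)]{hu} E. Hu et al. LoRA: low-rank adaptation of large language models. arXiv:2106.09685.
\bibitem[Jacot et al.(2018)]{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem[Kratsios et al.(2025)]{kratsios} A. Kratsios, T. S. Cheng, A. Lucchi, H. S\'aez de Oc\'ariz Borde. Sharp generalization bounds for foundation models with asymmetric randomized low-rank adapters. arXiv:2506.14530.
\bibitem[Littwin et al.(2021)]{littwin} E. Littwin et al. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364.
\bibitem[Malladi et al.(2023)]{malladi} S. Malladi, A. Wettig, D. Yu, D. Chen, S. Arora. A kernel-based view of language model fine-tuning. ICML, 2023.
\bibitem[Slimane Ali and Ngwe Pouth(2026)]{slimane} A. Slimane Ali, D. Ngwe Pouth. Frozen factor or spectral band? In LoRA, the factor matters more at low rank. arXiv:2610.06621.
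\bibitem[Smale and Zhou(2003)]{smale} S. Smale, D.-X. Zhou. Estimating the approximation error in learning theory. \emph{Analysis and Applications}, 2003.
\bibitem[Tropp(2015)]{tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem[Yang(2020)]{yang} G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.
\bibitem[Zeng and Lee(2024)]{zeng} Y. Zeng, K. Lee. The expressive power of low-rank adaptation. ICLR, 2024.
\bibitem[Zhang et al.(2023)]{lorafa} L. Zhang, L. Zhang, S. Shi, X. Chu, B. Li. LoRA-FA: memory-efficient low-rank adaptation for large language models fine-tuning. arXiv:2308.03303.
\bibitem[Zhu et al.(2024)]{zhu} J. Zhu, K. Greenewald, K. Nadjahi, H. S\'aez de Oc\'ariz Borde, R. Br\"uel Gabrielsson, L. Choshen, M. Ghassemi, M. Yurochkin, J. Solomon. Asymmetry in low-rank adapters of foundation models. arXiv:2402.16842.
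\end{thebibliography}

\appendix

\section{The Forward and Backward Kernels}\label{app:kernels}

We use two elementary facts repeatedly. We have $\kappa(0)=1/\pi$ and $\kappa'(\rho)=\frac12+\frac1\pi\arcsin\rho$. So the Taylor coefficients of $\kappa$ are nonnegative, the linear one is $\frac12$, and the $i$th is of order $i^{-5/2}$ for even $i\ge2$. Composing on the left with $\kappa$ retains at least half of each coefficient. Hence every iterate $G=\kappa\circ\dots\circ\kappa$ satisfies
\begin{equation}\label{eq:coef}
G(\rho)=\sum_{i\ge0}G_i\rho^i,\qquad G_i\ge0,\qquad G_i\gtrsim i^{-5/2}\ \text{ for even }i\ge2 .
\end{equation}
Also $1-\Sigma_0=|x-x'|^2/4$, and $\frac12\le\kappa'\le1$ on $[0,1]$. Hence for $0\le l\le L$,
\begin{equation}\label{eq:decay}
1-\Sigma_l(x,x')\asymp|x-x'|^2,\qquad 0\le\Sigma_l(x,x')\le e^{-c_0|x-x'|^2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:order}}

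Put $\rho=x\cdot x'$, $w=\sqrt{1-\rho}$ and $\Sigma_l=\cos\theta_l$, so that $\theta_0=2\arcsin(w/2)$. Since $\kappa(\cos\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$, the map $\theta_{l-1}\mapsto\theta_l$ is given near $0$ by a convergent series $\theta-\theta^2/(3\pi)+\cdots$. Also $\kappa'(\cos\theta)=1-\theta/\pi$. Near $w=0$ we therefore have convergent expansions
\[
\Sigma_l=1-\frac{w^2}2+\frac{l\,w^3}{3\pi}+\cdots,\qquad \Gamma_l=1-\frac{(L-l+1)w}{\pi}+\cdots,
\]
and $\Sigma_{l-1}\Gamma_l$ has the same linear term as $\Gamma_l$. All three kernels are smooth for $\rho\in[-1,1)$. Let $\alpha$ be the claimed order. For any $n$, each kernel is then a finite sum $\sum_{i\ge0}c_i'(1-\rho)^{\alpha+i}$ with $c_0'\ne0$, plus a function in $C^n[-1,1]$.

On spherical harmonics of degree $j$, the kernel $(1-\rho)^\beta$ with noninteger $\beta>0$ has the classical eigenvalue $c_{\beta,d}\,\Gamma_{\rm E}(j-\beta)/\Gamma_{\rm E}(j+\beta+d-1)$. Here $c_{\beta,d}\neq0$ and $\Gamma_{\rm E}$ is Euler's function. For large $n$, integration by parts shows that the $C^n$ part is negligible. So the eigenvalues of our kernel are asymptotic to a nonzero multiple of $j^{-2\alpha-(d-1)}$.

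Each kernel is a nonpolynomial power series in $(1+\rho)/2$ with nonnegative coefficients. All its coefficients in $\rho$ are thus positive, and so are all its eigenvalues. Its space on the sphere is therefore $H^{\alpha+(d-1)/2}$. Restricting a kernel to $\cX$ restricts its space, and the Sobolev trace theorem gives $H^{\alpha+k/2}$. \qed

\medskip
The standard deviation of a finite linear combination of values of a Gaussian process is the norm of that functional on its kernel space. Since $H^{\nu+k/2}$ embeds in the H\"older space $C^\nu$, we obtain in charts, for each finite $p$ and uniformly in $x$,
\begin{equation}\label{eq:incr}
\|\xi_l(x+e)-\xi_l(x)\|_{L^p(\Prob)}\lesssim|e|^{\min(\nu,1)},\qquad
\|\xi_l(x+e)+\xi_l(x-e)-2\xi_l(x)\|_{L^p(\Prob)}\lesssim|e|^\nu .
\end{equation}
By Kolmogorov's criterion, $\xi_l$ has H\"older paths of every exponent below $\min(\nu,1)$, and $\sup_x|\xi_l(x)|$ has all moments.

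\subsection{The infinite-width limit}\label{app:limit}

With probability tending to one, $|v|\le2\sqrt m$ and all $W_l$ and frozen factors have operator norm at most $3\sqrt m$. Call this event $\Omega_m$. On it the empirical kernels in \eqref{eq:kernels} are uniformly bounded. They thus converge in probability in $L^2(\mu\otimes\mu)$, and their diagonals converge in $L^1(\mu)$. For positive operators this implies convergence in trace norm, and hence Hilbert--Schmidt convergence of the square roots.

Given the base network, the frozen arguments in \eqref{eq:lin} are independent Gaussian elements of $L^2(\mu)$ with these covariances. Generating them from common white noises makes them converge to the $\xi_l$ in $L^2(\mu)$, in probability. The tangent kernel of \eqref{eq:lin} then converges to $T$ in Hilbert--Schmidt norm. Both $\cL(t)$ and $\cJ(\lambda)$ are bounded continuous functions of $T$, so they converge in law and in mean.

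\section{Proof of Lemma~\ref{lem:upper}: Upper Bounds}

The definitions of $K_s$ and of regularity make sense for functions with values in a separable Hilbert space.

\begin{lemma}\label{lem:besov}
Let $w$ be a bounded Hilbert-valued function on $\cX$, let $f$ be bounded and scalar, and let $0<h\le1$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $w$ is $\gamma$-regular and $\gamma<s$, then $K_s(w;h)\lesssim h^{2\gamma}$.
\item $K_s(fw;h)\lesssim\|w\|_\infty^2K_s(f;h)+\|f\|_\infty^2K_s(w;h)$, with a constant independent of $f$ and $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take smooth cutoffs $\chi_i$ supported in charts with $\sum_i\chi_i^2=1$, so that $fw=\sum_i(\chi_if)(\chi_iw)$. Cutoffs and chart maps are bounded on $L^2$ and $H^s$, so it suffices to work on $\R^k$. Let $E_j(w)$ be the $L^2$ norm of $\hat w$ on $\{|\zeta|>2^j\}$. Minimizing at each frequency gives
\begin{equation}\label{eq:dyadic}
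K_s(w;h)\asymp\int|\hat w(\zeta)|^2\min\{1,h^{2s}(1+|\zeta|)^{2s}\}\,d\zeta\asymp h^{2s}\|w\|^2+\sum_{1\le2^j\le1/h}(2^jh)^{2s}E_j(w)^2 .
\end{equation}
For (i), the average of $(2-2\cos(e\cdot\zeta))^2$ over $|e|\le2^{-j}$ is bounded below when $|\zeta|>2^j$. Plancherel's theorem gives $E_j(w)\lesssim2^{-j\gamma}$, and we sum in \eqref{eq:dyadic}.

For (ii), let $S_j$ be the dilates of a smooth Fourier multiplier with values in $[0,1]$, equal to $1$ on $|\zeta|\le2^j$ and to $0$ on $|\zeta|\ge2^{j+1}$. They are uniformly bounded on $L^\infty$. The product $S_jf\,S_jw$ has spectrum in $|\zeta|\le2^{j+2}$, so
\[
E_{j+2}(fw)\le\|(f-S_jf)w+S_jf\,(w-S_jw)\|\lesssim\|w\|_\infty E_j(f)+\|f\|_\infty E_j(w).
\]
Insert this in \eqref{eq:dyadic}, and bound the remaining terms using $\|fw\|\le\|w\|_\infty\|f\|$.
\end{proof}

To prove Lemma~\ref{lem:upper}, use one adapter and set the others to zero. Write $\xi$ for its multiplier, $Z=1+\sup|\xi|$ and $\iota(y)=y/|y|^2$. The function $u_*=\sqrt r\,f\,\iota(\xi)$ solves $g_{u_*}=f$, although it need not lie in $\cH$. Every $u\in(H^s)^r$ satisfies $\|f-g_u\|\le Z\|u_*-u\|$. Hence $\cJ(h^{2s})\lesssim Z^2K_s(u_*;h)$.

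Regard $w(x)=Z\,\iota(\xi(x))$ as a deterministic function with values in the Hilbert space $L^2(\Prob;\R^r)$. Since $K_s$ is a quadratic form, taking expectations gives
\begin{equation}\label{eq:reduce}
\E\cJ(h^{2s})\lesssim K_s(fw;h).
\end{equation}
We claim that $w$ is bounded and $\nu$-regular. For nonzero $y,y'$,
\[
|\iota(y')-\iota(y)-D\iota(y)(y'-y)|\lesssim|y'-y|^2/\min(|y|,|y'|)^3 .
\]
If $|y'-y|\le|y|/2$ this is Taylor's theorem, and otherwise it holds for each of the three terms separately. Let $b$ be the smallest of $|\xi(x)|$ and $|\xi(x\pm e)|$. Since $\|D\iota(y)\|_\op=|y|^{-2}$, the second difference of $\iota(\xi)$ is at most a constant times
\[
b^{-2}|\xi(x+e)+\xi(x-e)-2\xi(x)|+b^{-3}\sum_\pm|\xi(x\pm e)-\xi(x)|^2 .
\]
Each $\xi(x)$ is standard Gaussian in $\R^r$, so $\E b^{-13/2}$ is uniformly bounded for $r\ge7$. By H\"older's inequality and \eqref{eq:incr}, the second difference of $w$ has norm $O(|e|^\nu+|e|^{2\min(\nu,1)})=O(|e|^\nu)$. In the same way $w$ is bounded and has first differences $O(|e|^{\min(\nu,1)})$, so the bound survives smooth cutoffs. This proves the claim. Applying both parts of Lemma~\ref{lem:besov} to \eqref{eq:reduce} finishes the proof. \qed

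\section{Proof of Lemma~\ref{lem:lower}: Lower Bounds}

We prove a version that also covers the nonlinear network. Let $\Psi$ be a continuous centered Gaussian field on $\cX\times\R^p$ with $\Psi(x,0)=0$, and write $\Psi_u(x)=\Psi(x,u(x))$. Let $0<\omega(h)\le\varepsilon\le1$. Consider two conditions.
\begin{itemize}
\item[(L)] There is an almost surely finite $Z$ with $|\Psi(x,y)-\Psi(x,y')|\le Z|y-y'|$ for all $x,y,y'$.
\item[(N)] For each $h\le1$, the covariance of $\Psi$ is a sum $C_0+C_1$ of continuous positive semidefinite kernels such that, with $V$ the diagonal of $C_1$,
\[
|C_1((x,y),(x',y'))|\le\sqrt{V(x,y)V(x',y')}\;e^{-c_0|x-x'|^2/h^2}.
\]
Moreover, for each $a>0$ there is $c(a)>0$, independent of $h$ and $\varepsilon$, such that $V(x,y)\ge c(a)^2\omega(h)^2$ whenever $|y|\ge a\varepsilon$.
\end{itemize}

\begin{lemma}\label{lem:field}
Assume (L) and (N). For every target $f$ and $\eta>0$ there are $c,h_0>0$, independent of $\varepsilon$, with the following property. Let $h\le h_0$, and let a deterministic set $\cU\subseteq L^2(\mu;\R^p)$ be covered by at most $\exp(ch^{-k})$ balls of radius $c\,\omega(h)$. With probability at least $1-\eta$, all $u\in\cU$ have $\|\Psi_u-\varepsilon f\|\ge c\,\omega(h)$.
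\end{lemma}

\begin{proof}
\emph{A small-ball bound.} Let $Y$ be a centered Gaussian element of a Hilbert space whose covariance $C$ has eigenvalues $\tau_j$, and let $y$ be any vector. With $\beta=1/(2\|C\|_\op)$,
\[
\E e^{-\beta\|Y-y\|^2}\le\prod_j(1+2\beta\tau_j)^{-1/2}\le\exp\Big(-\frac{\ln2}2\,\frac{\Tr C}{\|C\|_\op}\Big).
\]
Markov's inequality gives
\begin{equation}\label{eq:ball}
\Prob\big(\|Y-y\|^2\le\tfrac14\Tr C\big)\le\exp\big(-\Tr C/(5\|C\|_\op)\big).
\end{equation}

\emph{One function.} Choose $Z_0$ with $\Prob(Z>Z_0)\le\eta/2$, and $a>0$ with $\mu(|f|\ge2a)\ge2a$. Call $u$ \emph{active} if the set $S=\{x:|u(x)|\ge a\varepsilon/Z_0\}$ has $\mu(S)\ge a$. Fix an active $u$ and write $\omega=\omega(h)$. In law, $\Psi_u=Y_0+Y_1$ for independent Gaussian elements with covariances induced by $C_0$ and $C_1$. Put $c_1=c(a/Z_0)$ and
\[
\chi(x)=\mathbf 1_S(x)\,c_1\omega/\sqrt{V(x,u(x))}\le1 .
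\]
The covariance of $\chi Y_1$ has trace $c_1^2\omega^2\mu(S)$. By (N) and Schur's test, its operator norm is at most
\[
c_1^2\omega^2\sup_x\int e^{-c_0|x-x'|^2/h^2}d\mu(x')\lesssim c_1^2\omega^2h^k .
\]
Multiplication by $\chi$ does not increase norms. Conditioning on $Y_0$ and using \eqref{eq:ball}, we find $c_2>0$ with
\begin{equation}\label{eq:one}
\Prob\big(\|\Psi_u-\varepsilon f\|\le c_2\omega\big)\le\exp(-c_2h^{-k}).
\end{equation}

\emph{All functions.} Suppose that $Z\le Z_0$ and that some $u\in\cU$ has error below $c\omega$. By (L), the center $u'$ of its ball has error at most $c(1+Z_0)\omega\le c(1+Z_0)\varepsilon$. For small $c$, Chebyshev's inequality gives $\mu(|\Psi_{u'}-\varepsilon f|>a\varepsilon)\le a$. Then $Z_0|u'|\ge|\Psi_{u'}|\ge a\varepsilon$ on a set of measure at least $a$, so $u'$ is active. Require also $c(1+Z_0)\le c_2$ and $c\le c_2/2$. By \eqref{eq:one} and a union bound over the active centers, this event has probability at most $\exp(-c_2h^{-k}/2)$. That is at most $\eta/2$ for small $h$.
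\end{proof}

For Lemma~\ref{lem:lower}, take $\Psi(x,y)=r^{-1/2}\sum_l\ip{\xi_l(x)}{y_l}$, $\varepsilon=1$ and $\omega(h)=h^\nu$. Condition (L) holds because the $\xi_l$ are bounded. The covariance is $r^{-1}\sum_l\ip{y_l}{y_l'}P_l(x,x')$. For a suitable iterate $G$ of $\kappa$, we have $P_l=G(\Sigma_0)$ under $\cA_B$ and, by the chain rule, $P_l=G'(\Sigma_{l-1})$ under $\cA_A$.

Let $n=\lceil h^{-2}\rceil$, and let $C_1$ collect the terms of degree at least $n$ in these series. Every term of the series is positive semidefinite. By \eqref{eq:coef}, the retained coefficients sum to at least a constant times $n^{-\nu}$, so $V\gtrsim|y|^2h^{2\nu}$. The decay bound in (N) follows from \eqref{eq:decay} and the Cauchy--Schwarz inequality. \qed

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:head}}\label{app:main}

\textbf{Lower bounds on $\cJ$.} For $\delta\le1$, the unit ball of $H^s$ is covered by $\exp(C\delta^{-k/s})$ balls of radius $\delta$ in $L^2$ \citep{birman}. With $c$ from Lemma~\ref{lem:field}, put
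\[
\cU=\{u:\sqrt\lambda\,\|u\|_\cH\le c\,\omega(h)\}.
\]
This set is covered by $\exp(C'\lambda^{-k/(2s)})$ balls of radius $c\,\omega(h)$. So the lemma applies with $h=C''\lambda^{1/(2s)}$, for a suitable $C''>0$ and all small $\lambda$. Functions in $\cU$ have large error, and functions outside it have a large penalty. With probability at least $1-\eta$, therefore,
\begin{equation}\label{eq:lowerJ}
\inf_{u\in\cH}\big\{\|\Psi_u-\varepsilon f\|^2+\lambda\|u\|_\cH^2\big\}\ge c^2\,\omega\big(C''\lambda^{1/(2s)}\big)^2 .
\end{equation}
In the linearized model this gives $\E\cJ(\lambda)\gtrsim\lambda^{\nu/s}$, which extends to all $\lambda\le1$ by monotonicity. By \eqref{eq:nus}, $\nu/s$ is $3/(k+1)$ for $\cA_B$ and $1/(k+3)$ for $\cA_A$.

Next, $\cJ(\lambda)=\sup_g\{2\ip fg-\|g\|^2-\ip g{Tg}/\lambda\}$ is convex in $T$, and $\E T=T_\full$. Hence $\E\cJ\ge\cJ_\full$.

\textbf{Upper bounds on $\cJ$.} Lemma~\ref{lem:order} gives $\cJ_\full(\lambda)\asymp K_{(k+1)/2}(f;\lambda^{1/(k+1)})$. Apply Lemma~\ref{lem:upper} with $h=\lambda^{1/(2s)}$. For $\nu$-regular targets, Lemma~\ref{lem:besov}(i) also gives $K_s(f;h)\lesssim h^{2\nu}$. This proves all the claims about $\cJ$.

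\textbf{Gradient flow.} Let $\varpi$ be the spectral measure of $T$ at $f$, averaged over the frozen factor. Then
\[
J(\lambda):=\E\cJ(\lambda)=\int\frac\lambda{\lambda+\tau}\,d\varpi(\tau),\qquad \E\cL(t)=\int e^{-2t\tau}d\varpi(\tau).
\]
Suppose $J(\lambda)\asymp\lambda^\theta$ with $0<\theta<1$. Then $\E\cL(t)\le J(1/t)\lesssim t^{-\theta}$. For $\Lambda\ge1$, splitting the integral at $\tau=\lambda$ gives
\[
J(\lambda/\Lambda)\le\varpi([0,\lambda])+2J(\lambda)/\Lambda .
\]
Since $\theta<1$, a large constant $\Lambda$ yields $\varpi([0,\lambda])\gtrsim\lambda^\theta$. Hence $\E\cL(t)\ge e^{-2}\varpi([0,1/t])\gtrsim t^{-\theta}$. All exponents in the theorem are below $1$ because $k\ge3$.

Finally, $\cJ_\full(\lambda)=\int_0^\infty2\lambda e^{-2\lambda t}\cL_\full(t)\,dt$. So $\cL_\full(t)\asymp t^{-\theta}$ implies $\cJ_\full(\lambda)\asymp\lambda^\theta$, and the remaining claim of (a) follows. \qed

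\medskip
\textbf{Proof of Proposition~\ref{prop:head}.} Adding a kernel can only decrease $\cJ$. By \eqref{eq:incr} with $\nu=\frac32$, the target is $\frac32$-regular as a function with values in $L^2(\Prob)$, and $\E\|f\|_\infty^2<\infty$. Thus $\E K_s(f;h)\lesssim h^3$ for $s>\frac32$. Lemma~\ref{lem:upper} gives the bound for $\cA_B$. Taking $s=(k+3)/2$ gives the upper bound for the readout alone, and hence for $\cA_A$.

For the lower bound, Lemma~\ref{lem:order} and Weyl's law show that each $\Sigma_l$ with $l\ge1$ has $j$th eigenvalue of order $j^{-1-3/k}$. With probability at least $\frac12$, all $\xi_l$ are bounded by a constant. In that case $T_A+\Sigma_L$ is a sum of $r|\cI|+1$ operators whose eigenvalues are $O(j^{-1-3/k})$. It has at most $n\asymp\lambda^{-k/(k+3)}$ eigenvalues above $\lambda$, and $\cJ_A$ is at least half the squared distance from $f$ to the span of their eigenvectors. As $f$ is independent of this span, the mean squared distance is at least the sum of the eigenvalues of $\Sigma_L$ beyond the $n$th. That sum has order $n^{-3/k}\asymp\lambda^{3/(k+3)}$. \qed

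\section{Proof of Theorem~\ref{thm:net}: The Nonlinear Network}

\subsection{Tuning $B$}

For both the network and its linearization, minimizers satisfy $|B|\le M:=\varepsilon\|f\|/\sqrt\lambda$. Fix $x$. All estimates below are uniform over $|B|\le M$.

The adapter adds to $z_l$ a vector of norm at most $M|A\phi_{l-1}(x)|=O_P(1)$. On $\Omega_m$, every later $z_j$ also moves by $O_P(1)$. Only $O_P(m^{2/3})$ coordinates of $z_j$ lie within $m^{-1/3}$ of zero, and only $O_P(m^{2/3})$ move by more than $m^{-1/3}$. So $O_P(m^{2/3})$ signs change in each layer.

In the base network, the coordinates of $v/\sqrt m$ and $W_{j+1}^\top\delta_{j+1}/\sqrt m$ are uniformly $O_P(\sqrt{\log m/m})$. For the second vector, condition on $\phi_j$, $z_{j+1}$ and the later weights, which together determine $\delta_{j+1}$. The vector is then $\phi_j\ip{z_{j+1}}{\delta_{j+1}}/(\sqrt m|\phi_j|^2)$ plus a centered Gaussian vector with coordinate variances at most $|\delta_{j+1}|^2/m$, and both parts obey the bound.

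The sign changes in each layer thus contribute $O_P(m^{-1/6}\sqrt{\log m})$ to the change in the backward signal. By backward induction on $\Omega_m$, the signal $\delta_l$ changes by $o_P(1)$. Integrating along the segment from $0$ to $B$, the difference between $F(x)-F_0(x)$ and \eqref{eq:lin} is $o_P(1)$.

On $\Omega_m$ this difference is at most $CM|A\phi_{l-1}(x)|$, which has bounded moments. So it is also $o_P(1)$ in $L^2(\mu)$. By Appendix~\ref{app:limit}, $\cJ_B^\net$ converges in law to $\varepsilon^2\cJ_B(\lambda)$. Theorem~\ref{thm:main}(a) and Markov's inequality give the first bound.

\subsection{Tuning $A$}

\textbf{The limiting field.} Let $F_m(x,y)$ be the output when $By/\sqrt r$ is added to $z_l(x)$, for $y\in\R^r$. The adapted network is $F_m(x,A\phi_{l-1}(x))$. Since $[W_l,B]$ is a standard Gaussian matrix, $F_m$ is a random ReLU network applied to the input $(\phi_{l-1}(x),y/\sqrt r)$.

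Put $\Sigma=\Sigma_{l-1}$, let $G$ be the $(L-l+1)$-fold iterate of $\kappa$, and let $b=(1+|y|^2/r)^{1/2}$. By the law of large numbers in each layer, the finite-dimensional laws of $F_m$ converge to those of a centered Gaussian field $F_\infty$ with covariance
\begin{equation}\label{eq:cov}
bb'\,G\Big(\frac{\Sigma(x,x')+y\cdot y'/r}{bb'}\Big).
\end{equation}
Under the operator norm bounds of $\Omega_m$, all features are Lipschitz in $(x,y)$, uniformly in $m$. Given these features, $F_m$ is Gaussian, so Kolmogorov's criterion gives tightness. Thus $F_m\to F_\infty$ in law, locally uniformly, and the empirical forward kernel $\Sigma^{(m)}$ converges uniformly to $\Sigma$ in probability.

The value $\cJ_A^\net$ depends only on $(F_m,\Sigma^{(m)})$, so by Skorokhod's theorem we may assume that both converge almost surely. Put $\Psi(x,y)=F_\infty(x,y)-F_\infty(x,0)$. We claim
\begin{equation}\label{eq:liminf}
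\liminf_m\cJ_A^\net\ge\inf_{u\in\cH_\Sigma^r}\big\{\|\Psi_u-\varepsilon f\|^2+\lambda\|u\|_\cH^2\big\}.
\end{equation}
Indeed, let $u_m=A_m\phi_{l-1}$ for a minimizer $A_m$, whose row norms $a_{m,j}$ are bounded by $M$. The kernels $a_{m,j}^2\Sigma^{(m)}-u_{m,j}\otimes u_{m,j}$ are positive semidefinite, so the $u_m$ are bounded and equicontinuous. Along a subsequence attaining the lower limit, $a_{m,j}\to a_j$ and $u_m\to u$ uniformly. Then $a_j^2\Sigma-u_j\otimes u_j$ is positive semidefinite, which means $\|u_j\|_{\cH_\Sigma}\le a_j$. This proves \eqref{eq:liminf}.

It remains to verify (L) and (N) with $\omega(h)=\min\{\varepsilon h^{1/2},h^{3/2}\}$. Then \eqref{eq:lowerJ} with $2s=k+3$, together with \eqref{eq:liminf}, gives the second bound of the theorem.

\textbf{Condition (L).} Let $\phi$ be a feature map of $\Sigma$, and let $p=(\phi(x),y/\sqrt r)/b$, a unit vector. Write $\rho=\cos\theta=\ip p{p'}$, and let $\alpha=y_j/(b\sqrt r)$ be the coordinate of $p$ belonging to $y_j$. Differentiating \eqref{eq:cov} in $y_j$ and $y_j'$ gives $1/r$ times
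\[
G'(\rho)+\alpha\alpha'\big(G(\rho)-\rho G'(\rho)\big)+G''(\rho)(\alpha-\rho\alpha')(\alpha'-\rho\alpha).
\]
As $\theta\to0$ we have $G'=1+O(\theta)$, $G-\rho G'=O(\theta)$ and $G''=O(1/\theta)$. Also $|\alpha-\rho\alpha'|\le|p-\rho p'|=\sin\theta$, and likewise for the last factor. The expression is therefore $1+O(\theta)$.

So $\partial_{y_j}F_\infty$ exists in mean square, and its increments have variance $O(|p-p'|)$. By \eqref{eq:decay}, all the vectors $p$ lie in a Lipschitz image of the product of $\cX$ and an $r$-dimensional sphere. Dudley's entropy bound gives a continuous version of $\partial_{y_j}F_\infty$ that is bounded on all of $\cX\times\R^r$. This proves (L).

\textbf{Condition (N).} Expanding \eqref{eq:cov} by \eqref{eq:coef} and the binomial theorem, the covariance of $\Psi$ is
\[
\sum_{i\ge0}G_i\Big[(b^{1-i}-1)(b'^{\,1-i}-1)\Sigma^i+(bb')^{1-i}\sum_{j=1}^i\binom ij\Sigma^{i-j}\Big(\frac{y\cdot y'}r\Big)^j\Big].
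\]
Every term is a positive semidefinite kernel. Let $n=\lceil h^{-2}\rceil$, and let $C_1$ consist of the first term and the $j=1$ term for $n<i\le4n$. Each contains a power of $\Sigma$ of degree at least $n$, so \eqref{eq:decay} and the Cauchy--Schwarz inequality give the decay bound. The diagonal is
\[
V=\sum_{n<i\le4n}G_i\Big[(1-b^{1-i})^2+i\,b^{2-2i}\frac{|y|^2}r\Big].
\]
If $n|y|^2\le r$, then $b^{2-2i}\ge e^{-4}$ and the bracket is at least $e^{-4}n|y|^2/r$. Otherwise $b^{i-1}\ge(1+1/n)^{n/2}\ge\sqrt2$, and the bracket is at least $(1-2^{-1/2})^2$. By \eqref{eq:coef},
\[
V\gtrsim n^{-3/2}\min\{n|y|^2,1\}\asymp\min\{|y|^2h,\ h^3\}.
\]
For $|y|\ge a\varepsilon$ this is at least a constant, depending on $a$, times $\omega(h)^2$. \qed

\section{Proof of Theorem~\ref{thm:gelu}: GELU Networks}\label{app:gelu}

\textbf{Radii of convergence.} For centered jointly Gaussian $U,U'$ with variance $q$ and covariance $c$, Mehler's formula gives
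\[
\kappa_q(c):=\E\sigma(U)\sigma(U')=\sum_{n\ge0}\big(\E\sigma^{(n)}(U)\big)^2\frac{c^n}{n!}.
\]
The limits in \eqref{eq:kernels} are now $\Sigma_j=\kappa_{q_{j-1}}(\Sigma_{j-1})$ and $\Gamma_l=\prod_{j=l}^L\kappa'_{q_{j-1}}(\Sigma_{j-1})$, where $q_j=\Sigma_j(x,x)$ \citep{yang}. With $\varphi$ the standard normal density, $\sigma''=\varphi-\varphi''$. For even $n$ this gives
\[
|\E\sigma^{(n+2)}(U)|=\frac{(n-1)!!}{\sqrt{2\pi}\,(1+q)^{(n+1)/2}}\Big(1+\frac{n+1}{1+q}\Big),
\]
and for odd $n$ the expectation vanishes. So $\kappa_q$ has positive constant and linear coefficients, and its even coefficients have order $n^{-1/2}(1+q)^{-n}$. It has radius of convergence $1+q$ and diverges there.

View all kernels as power series in $\rho=x\cdot x'$; their coefficients are nonnegative. By induction, $\Sigma_j$ has radius $R_j$ given by $\Sigma_{j-1}(R_j)=1+q_{j-1}$, and it diverges at $R_j$. Hence $R_1>R_2>\dots>R_L>1$. The forward kernel $\Sigma=\Sigma_{l-1}$ has radius $R_{l-1}$. The backward kernel $\Gamma=\Gamma_l=\sum_n\gamma_n\rho^n$ has the smaller radius $R_L$.

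\textbf{Proof of (a).} Fix $\varrho$ with $R_l<\varrho^2<R_{l-1}$. We first show that
\begin{equation}\label{eq:gamma}
\gamma_n\gtrsim\varrho^{-2n}\quad\text{for all }n .
\end{equation}
Put $S=\Sigma/(1+q_{l-1})$. Coefficient by coefficient, $\Gamma$ dominates a positive multiple of $\sum_{p\text{ odd}}S^p$, and $S^{p+1}$ dominates $S(0)S^p$ with $0<S(0)<1$. So $\Gamma$ dominates a positive multiple of $1/(1-\tilde S)$, where $\tilde S=(S-S(0))/(1-S(0))$. The coefficients of $1/(1-\tilde S)$ form a renewal sequence, so they are supermultiplicative, and they are positive since $S'(0)>0$. This series has radius $R_l$. By Fekete's lemma, the $n$th roots of its coefficients tend to $1/R_l$, which proves \eqref{eq:gamma}.

Let $\mathcal W$ be the space of series $\sum_n\ip{T_n}{x^{\otimes n}}$ with complex symmetric tensors $T_n$ and finite norm $\sum_n\varrho^n|T_n|$. It is a commutative unital Banach algebra in which polynomials are dense. Testing on linear functions shows that each character is evaluation at some $z\in\mathbb C^d$ with $|z|\le\varrho$. By \eqref{eq:gamma}, the real elements of $\mathcal W$ satisfy $\sum_n|T_n|^2/\gamma_n<\infty$, so they belong to $\cH_\Gamma$.

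Write $\Sigma=\sum_nc_n\rho^n$. Each coordinate $\xi_j$ of the multiplier is such a series, with $T_n$ equal to $\sqrt{c_n}$ times a standard Gaussian symmetric tensor. Then $\E|T_n|\le\sqrt{c_n}(n+1)^{d/2}$. So almost surely $\xi_j\in\mathcal W$, and $\xi_j$ is holomorphic near the ball $|z|\le\varrho$.

The field $(\operatorname{Re}\xi_j(z))_{j\le r}$ is smooth in $2d$ real variables and has independent coordinates of variance at least $\Sigma(0)>0$. Bulinskaya's lemma states that a $C^1$ random field from a domain in $\R^n$ to $\R^r$, with $r>n$ and uniformly bounded one-point densities, almost surely has no zero \citep[Proposition 6.11]{azais}. Hence no character annihilates all the $\xi_j$, and by Gelfand's theorem they generate the unit ideal. So $\sum_j\xi_jw_j=1$ for some $w_j\in\mathcal W$, which we may take real. For any polynomial $f$, the function $u=\sqrt r\,fw$ lies in $\cH_\Gamma^r$ and satisfies $g_u=f$.

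\textbf{Proof of (b).} Fix a great circle with angle $\theta$. On it $\xi_j(\theta)=\sum_{n\in\mathbb Z}s_n\zeta_{j,n}e^{in\theta}$. Here the $s_n^2$ are the Fourier coefficients of $\Gamma(\cos\theta)$, and the $\zeta_{j,n}$ are standard Gaussians, complex for $n\ne0$ and independent apart from $\zeta_{j,-n}=\overline{\zeta_{j,n}}$. Since $\Gamma$ is a nonnegative combination of powers of $\cos^2(\theta/2)$, the sequence $s_n$ is nonincreasing in $|n|$. Also $\sum_ns_n^2e^{2n\tau}=\Gamma(\cosh2\tau)$, and the same identity holds for $\Sigma$.

Choose $0<\tau_1<\tau_2$ with $R_L<\cosh2\tau_1<\cosh2\tau_2<R_{l-1}$. Then every $u\in\cH_\Sigma^r$ has Fourier coefficients $\hat u_j(p)=O(e^{-\tau_2|p|})$, while $s_ne^{\tau_1n}$ is unbounded. At each of the infinitely many $n\ge1$ where this sequence sets a record, monotonicity gives
\begin{equation}\label{eq:record}
s_{n-p}\le s_ne^{\tau_1|p|}\quad\text{for all }p\in\mathbb Z .
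\end{equation}
Take records $n_1<n_2<\cdots$ with $n_{i+1}>4n_i$, and define
\[
Y_{j,n}=\sum_{(j',p)\ne(j,0)}e^{-(\tau_2-\tau_1)|p|}\,|\zeta_{j',n-p}| .
\]
Along $n=n_i$, the part of this sum with $|p|>n/2$ has summable means, so it tends to zero almost surely. The remaining parts have bounded means and, together with the variables $\zeta_{j,n_i}$, form an independent family. The second Borel--Cantelli lemma gives $\liminf_iY_{j,n_i}/|\zeta_{j,n_i}|=0$ almost surely, for each $j$. This event does not involve $u$.

On this event, suppose $g_u$ is a polynomial. Fix $j$ and $q\in\mathbb Z$. For large $n=n_i$, the $(n+q)$th Fourier coefficient of $g_u$ vanishes:
\[
\sum_{j',p}s_{n-p}\,\zeta_{j',n-p}\,\hat u_{j'}(p+q)=0 .
\]
By \eqref{eq:record}, $|\zeta_{j,n}|\,|\hat u_j(q)|\le C_{u,q}Y_{j,n}$, so $\hat u_j(q)=0$. Hence $g_u$ vanishes on the circle. Applying this to countably many great circles with dense union gives $g_u=0$.

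\textbf{The consequences.} By the spectral theorem, $2\int_0^\infty\cL\,dt=\lim_{\lambda\to0}\cJ(\lambda)/\lambda$. This equals the least value of $\|u\|_\cH^2$ subject to $g_u=f$, and is infinite if there is no such $u$. \qed

\section{Proof of Theorem~\ref{thm:samples}: Sample Complexity}

\textbf{Proof of (a).} Condition on the $\xi_l$ and put $h=\lambda^{1/(k+1)}$. Write $g_u(x)=\ip u{\psi(x)}_\cH$. Let $C$ and $\hat C$ be the population and empirical means of $\psi\otimes\psi$.

Under $\cA_B$ the $\xi_l$ have $C^{1/2}$ paths, and $H^{(k+1)/2}$ embeds in $C^{1/2}$. So $\|g_u\|_{C^{1/2}}\le Z\|u\|_\cH$ for a finite $Z$ that depends on the $\xi_l$ but not on $N$. Averaging over a ball of radius $h$ gives
\[
g_u(x)^2\lesssim h^{-k}\|g_u\|^2+hZ^2\|u\|_\cH^2\le(1+Z^2)h^{-k}\big(\|g_u\|^2+\lambda\|u\|_\cH^2\big).
\]
Equivalently, $\zeta(x)=(C+\lambda)^{-1/2}\psi(x)$ satisfies $\|\zeta(x)\|_\cH^2\le D$ for some $D\asymp(1+Z^2)N/\log^2N$.

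We use the intrinsic matrix Bernstein inequality \citep[Theorem 7.7.1]{tropp}. For independent centered self-adjoint $X_i\preceq I$ with $\sum_i\E X_i^2\preceq V$, and for $a\ge\|V\|_\op^{1/2}+\frac13$, it states that
\[
\Prob\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>a\Big)\le\frac{4\Tr V}{\|V\|_\op}\exp\Big(-\frac{a^2/2}{\|V\|_\op+a/3}\Big).
\]
It extends to trace-class operators by finite-dimensional projection. Take $M=C(C+\lambda)^{-1}$, $X_i=M-\zeta(x_i)\otimes\zeta(x_i)$, $V=NDM$ and $a=N/2$. We have $\Tr M\le D$, and $\frac12\le\|M\|_\op\le1$ for large $N$. So $\hat C+\lambda\succeq\frac12(C+\lambda)$, except with probability at most $8De^{-N/(10D)}\to0$.

Let $u_\lambda$ attain $\cJ_B(\lambda)$, and let $e=f-g_{u_\lambda}$. The two normal equations give
\[
\hat u-u_\lambda=(\hat C+\lambda)^{-1}\Big(\frac1N\sum_ie(x_i)\psi(x_i)-\E_x[e\psi]\Big).
\]
On the event above, therefore,
\[
\|g_{\hat u}-g_{u_\lambda}\|^2\le4\Big\|\frac1N\sum_ie(x_i)\zeta(x_i)-\E_x[e\zeta]\Big\|_\cH^2 .
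\]
The right side has mean at most $4D\|e\|^2/N$, and $\|e\|^2\le\cJ_B(\lambda)$. By Theorem~\ref{thm:main}(a), the test error is $O_P(\lambda^{3/(k+1)})$, as claimed.

\textbf{Proof of (b).} Condition on the inputs, which are independent of the $\xi_l$. The possible outputs of span learners then lie in a deterministic subspace of dimension at most $r|\cI|N$, and have $L^2$ norm at most $N^q$. This set is covered by $\exp(CN\log N)$ balls of radius $1/N$. Take $h=(C'N\log N)^{-1/k}$ with $C'=C/c$, where $c$ comes from Lemma~\ref{lem:lower}. Since $\nu/k\le\frac12$, we have $ch^\nu\ge1/N$ for large $N$. The lemma gives $\|f-g_{\hat u}\|^2\ge c^2h^{2\nu}$ with probability at least $1-\eta$. Substituting $\nu=\frac12$ and $\nu=\frac32$ completes the proof. \qed

\end{document}
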